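# Linear-Time Approximation of the Generalized Sliced-Wasserstein Distance with Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized sliced Wasserstein distance with a polynomial defining function of odd degree $m$ on $\mathbb R^d$ is an integral over a space of dimension of order $d^m$. For independent centered coordinates with $4m$ moments, Le, Nguyen, Nguyen, Nguyen and Ho proposed a deterministic Gaussian approximation and stated the error bound $O(d^{-m/8})$. We construct a deterministic approximation that takes $O(d)$ operations and, in the same setting, has error $O(d^{-m/2+1/4+\delta})$ for any prescribed $\delta>0$. If the average variance of the coordinates is bounded below, no centering is needed and the error is $O(d^{-m+1/2+\delta})$. In that case more moments give any polynomial rate. These exponents are optimal among deterministic procedures that evaluate $O(d)$ expectations under the marginals. The main tool is a Cornish–Fisher expansion of every order, in Wasserstein distance, for random projections of dependent vectors. We also show that the rate $d^{-m/8}$ fails for the Gaussian approximation itself when $m\ge9$.

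## 1 Introduction

The sliced Wasserstein (SW) distance compares two measures by averaging transport costs between their linear projections. Kolouri et al. [12] allowed nonlinear projections and obtained the generalized sliced Wasserstein (GSW) distance. In both cases the average is usually computed from finitely many directions; see [4] for recent quadratures. For polynomial projections of degree $m$, a single direction already has about $d^m/m!$ coordinates.

A second approach uses no directions. By Sudakov's theorem [18], most projections of a high-dimensional vector with weakly correlated coordinates have nearly the same law. Reeves [17] bounded the distance of these laws to a Gaussian in the 2-Wasserstein metric, and Nadjahi et al. [15] deduced a closed-form approximation of SW with error $O(d^{-1/8})$. Le et al. [14] extended the method to GSW. They state the error bounds $O(d^{-m/8})$ for polynomial defining functions [14, Theorem 3] and $O(3^{n/4}d^{-1/4}+d^{-1/8})$ for linear networks with $n$ layers [14, Theorem 5]. We know of no better guarantees for such approximations; see also the survey [16, Section 3.2.3].

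More is known about linear projections in other metrics. Klartag and Sodin [11] obtained the Kolmogorov rate $1/d$ for independent coordinates, and Bobkov [1] studied Edgeworth corrections in the i.i.d. case. Bobkov, Chistyakov and Götze [2] treat dependent coordinates. For isotropic log-concave vectors, the optimal rate $1/d$ was recently proved in $W_1$ by Hu [8] and in Kolmogorov distance by Klartag [10]. These are estimates of a fixed order. Moreover, a sharper Sudakov theorem could not give our rates: replacing the projected laws by Gaussians, or by their average over directions, costs at least $d^{-m/2}$ in the worst case (Section 5).

**Contribution.** We keep the dependence of the projected law on the direction. We approximate its quantile function, to any order, by a polynomial in the direction, and we integrate the resulting polynomials exactly in linear time. For independent coordinates with uniformly bounded moments of order $p\ge 2m$, $p>2$, this gives error $O(d^{-\beta+\delta})$ for every $\delta>0$ (Theorem 2), with $\beta$ as follows.

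| Assumption | Exponent $\beta$ | Value at $p=4m$ | Stated in [14] |
|---|---|---|---|
| Centered coordinates | $m(p-2)/(2p)$ | $m/2-1/4$ | $m/8$ |
| Average variance bounded below | $(p-2)/4$ | $m-1/2$ | $m/8$, if centered |

Both exponents are optimal (Theorem 3). We also remove the dependence on depth from the neural network bound (Theorem 4). Finally, we correct [14, Theorem 3]: for $m\ge3$ and nondegenerate centered data, the worst-case error of the Gaussian approximation has order exactly $1/d$ (Proposition 3).

**Organization.** Section 2 collects background. Section 3 contains the construction and the upper and lower bounds. Section 4 treats neural network type functions, Section 5 examines the Gaussian approximation, and Section 6 concludes. Deferred proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|V\|_r=(\mathbb E|V|^r)^{1/r}$. A prime on a random object denotes an independent copy. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_kH_k(x)t^k/k!$. The variables $G\sim\mathcal N(0,I_q)$ and $Z\sim\mathcal N(0,1)$ are independent of each other and of the data. Positive constants $c,C$, and those in $O(\cdot)$, may depend on fixed parameters such as $m,p,M,K$, but not on the dimension or the measures.

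## 2 Backgrounds

### 2.1 Generalized Sliced-Wasserstein Distance

Fix an odd integer $m\ge1$. Let $q=\binom{d+m-1}{m}$, so that $d^m/m!\le q\le d^m$, and put
$$u(x)=q^{-1/2}(x^{\alpha})_{|\alpha|=m}\in\mathbb R^q .$$
For $X\sim\mu$ and $Y\sim\nu$, the polynomial GSW distance of order two in [14] is given by
$$GSW^2(\mu,\nu)=\mathbb E\,W_2^2\big(\mathrm{Law}(\langle G,u(X)\rangle\mid G),\ \mathrm{Law}(\langle G,u(Y)\rangle\mid G)\big).$$
For $m=1$ this is $SW_2^2$. Since $\sqrt q\,u(x)$ is a coordinate projection of $x^{\otimes m}$,
$$\sqrt q\,|u(x)|\le|x|^m,\qquad \sqrt q\,|u(x)-u(y)|\le m\max(|x|,|y|)^{m-1}|x-y|. \tag{1}$$

We use the standard embedding of sliced distances by quantile functions [13]. For a square-integrable random vector $U$ in $\mathbb R^q$, define a function of $(G,Z)$ by
$$Q_U=\inf\{t:\ \mathbb P(\langle G,U\rangle\le t\mid G)\ge\Phi(Z)\}.$$
It has the law of $|U|Z$. Also $Q_{b+\sigma U}=\langle G,b\rangle+\sigma Q_U$ for $b\in\mathbb R^q$ and $\sigma\ge0$. The monotone coupling is optimal on the line, so
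$$GSW(\mu,\nu)=\|Q_{u(X)}-Q_{u(Y)}\|_2,\qquad \|Q_U-Q_V\|_2\le\|U-V\|_2 \tag{2}$$
for any coupling of $U$ and $V$.

### 2.2 The Gaussian Approximation

Put $\sigma(X)=\|u(X)-\mathbb Eu(X)\|_2$ and $P_{0,\mu}=\langle G,\mathbb Eu(X)\rangle+\sigma(X)Z$. With exact moments, the approximation of [14, 15] is
$$\widehat{GSW}_0^2(\mu,\nu)=\|P_{0,\mu}-P_{0,\nu}\|_2^2=|\mathbb Eu(X)-\mathbb Eu(Y)|^2+(\sigma(X)-\sigma(Y))^2 .$$
As in the error bounds of those papers, we work with exact moments throughout.

### 2.3 Standard Inequalities

We use the following four results.

*Rosenthal's inequality* [3, Chapter 15]. For independent $W_j\ge0$ and real $k\ge1$,
$$\mathbb E\Big(\sum_jW_j\Big)^k\le C_k\Big[\Big(\sum_j\mathbb EW_j\Big)^k+\sum_j\mathbb EW_j^k\Big].$$

*The moment Efron–Stein inequality* [3, Chapter 15]. Let $y$ have independent coordinates, and obtain $y^{(j)}$ by resampling the $j$th one. For $r\ge2$,
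$$\|f(y)-\mathbb Ef(y)\|_r\le C_r\Big\|\Big(\sum_j(f(y^{(j)})-f(y))^2\Big)^{1/2}\Big\|_r .$$

*Gaussian hypercontractivity* [9, Chapter 5]. A polynomial $a$ of degree at most $k$ satisfies $\|a(G)\|_r\le C_{k,r}\|a(G)\|_2$.

*Esseen's smoothing inequality* [6, Section XVI.3]. Let $F$ be a distribution function. Let $\Psi$ be differentiable and of bounded variation, with limits $0$ and $1$ at $\mp\infty$. If $f,\psi$ are their Fourier–Stieltjes transforms, then for $L>0$,
$$\sup|F-\Psi|\le C\int_{-L}^{L}\frac{|f(t)-\psi(t)|}{|t|}\,dt+\frac{C\sup|\Psi'|}{L}.$$

## 3 Polynomial Defining Function

By (2), it is enough to approximate each $Q_{u(X)}$ in $L^2$. For a polynomial $A$ and $n\ge1$, set
$$\mathcal D_nA=\frac1{n!}\Big(\frac1\varphi\frac{d}{dz}\Big)^{n-1}\big(\varphi^{n-1}A^n\big).$$
Since $(\varphi^jP)'/\varphi=\varphi^{j-1}(P'-jzP)$, this is a polynomial in $z$. It is homogeneous of degree $n$ in the coefficients of $A$. These are the terms of the Cornish–Fisher expansion [5], in the form given by Hill and Davis [7].

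**Definition 1 (Cornish–Fisher polynomial).** Let $\mathbb EU=0$, $\mathbb E|U|^2=1$ and $K\ge1$. Define
$$a_k=\frac1{k!}\mathbb E[H_k(\langle G,U\rangle)\mid G],\qquad A_K=\sum_{k=2}^{2K+1}a_kH_{k-1},\qquad T_{K,U}=Z+\sum_{n=1}^K(\mathcal D_nA_K)(Z).$$

The next theorem assumes neither independence nor a density. It is proved in Appendix A.1.

**Theorem 1.** *Let $K\ge1$, $r=32K+36$ and $0<\varepsilon\le E_0$. Suppose that $\mathbb EU=0$, $\mathbb E|U|^2=1$ and*
$$\big\||U|^2-1\big\|_r+\|\langle U,U'\rangle\|_r\le\varepsilon .$$
*Then $\|Q_U-T_{K,U}\|_2\le C\varepsilon^{K+1}$, where $C$ depends only on $K$ and $E_0$.*

To apply it to data with few moments, we truncate. Fix a real number $p\ge2m$ with $p>2$. For $X\sim\mu$ with independent coordinates and finite $p$th moments, write
$$b=\mathbb EX,\qquad \xi=X-b,\qquad v=\|\xi\|_2,\qquad s=\|X\|_2,\qquad w^p=\sum_j\mathbb E|\xi_j|^p .$$
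Define $\eta$ by $\eta^{2K+p}=(w/v)^p$, with $\eta=\infty$ if $v=0$.

**Definition 2 (Approximation of order $K$).** If $\eta>1/2$, set $P_{K,\mu}=P_{0,\mu}$. Otherwise set
$$\tilde X_j=b_j+\xi_j1_{\{|\xi_j|\le\eta v\}}-\mathbb E\,\xi_j1_{\{|\xi_j|\le\eta v\}},\qquad U=\frac{u(\tilde X)-\mathbb Eu(\tilde X)}{\sigma(\tilde X)},$$
$$P_{K,\mu}=\langle G,\mathbb Eu(\tilde X)\rangle+\sigma(\tilde X)\,T_{K,U}.$$
The proof of Theorem 2 shows that $\sigma(\tilde X)>0$. Our approximation is
$$\widehat{GSW}_K(\mu,\nu)=\|P_{K,\mu}-P_{K,\nu}\|_2 .$$

For example, $T_{1,U}=Z+a_2Z+a_3(Z^2-1)$ corrects the variance and skewness of each projection.

The computation never has to form a vector in $\mathbb R^q$. By a *marginal query* we mean the evaluation of $\mathbb Ef(X_j)$ or $\mathbb Ef(Y_j)$ for a chosen index $j$ and a chosen function $f:\mathbb R\to\mathbb R$.

**Proposition 1.** *For product measures, $\widehat{GSW}_K(\mu,\nu)$ can be computed exactly with $O(d)$ marginal queries, $O(d)$ arithmetic operations and $O(1)$ real powers.*

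*Proof.* With $O(d)$ queries we obtain $b,v,\eta$ and the moments of each $\tilde X_j$ up to order $m(2K+1)$. If $\eta>1/2$, we read $X$ for $\tilde X$ and need only moments up to order $2m$. The same applies to $Y$.

The function $P_{K,\mu}$ is a fixed polynomial in $Z$, $\sigma(\tilde X)^{\pm1}$ and the moments $\mathbb E[\langle G,u(\tilde X)\rangle^k\mid G]$, $k\le2K+1$. When $\eta>1/2$, only $\sigma(X)$ and $k=1$ occur. After integrating in $Z$, we see that $\widehat{GSW}_K^2$ is a combination of $O(1)$ terms
$$\mathbb E\prod_i\langle G,u(X^i)\rangle^{k_i},$$
where the $X^i$ are boundedly many independent copies of $\tilde X$ or $\tilde Y$.

By Wick's formula, each term is a sum of $O(1)$ expectations indexed by multigraphs with degrees $k_i$, a loop counting twice. For a multigraph with edge set $E$,
$$\mathbb E\prod_{e=\{i,i'\}\in E}\langle u(X^i),u(X^{i'})\rangle=q^{-|E|}\Big[\prod_{e}t_e^m\Big]\ \prod_{j=1}^d\mathbb E\prod_{e=\{i,i'\}\in E}\ \sum_{l=0}^m\big(t_eX^i_jX^{i'}_j\big)^l ,$$
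where the brackets extract a coefficient. Each of the $d$ factors is determined by the queried moments. We multiply the factors modulo all $t_e^{m+1}$, at a cost of $O(1)$ each. The same formula gives $\sigma^2(\tilde X)=\mathbb E|u(\tilde X)|^2-\mathbb E\langle u(\tilde X),u(\tilde X')\rangle$. ∎

Fix $M\ge2$. Among product measures on $\mathbb R^d$ with $\max_j\mathbb E|X_j|^p\le M$, consider the following two classes and exponents:
$$\mathcal A=\{\mu:\ \mathbb EX=0\},\qquad \beta_{\mathcal A}=\frac{m(p-2)}{2p},$$
$$\mathcal B=\Big\{\mu:\ \sum_j\operatorname{Var}X_j\ge \frac dM\Big\},\qquad \beta_{\mathcal B}=\frac{p-2}4 .$$
The class $\mathcal A$ with $p=4m$ is the setting of [14, Theorem 3], whose proof also uses a uniform bound on the moments.

**Theorem 2.** *Let $\mathcal C\in\{\mathcal A,\mathcal B\}$, $K\ge1$ and $\vartheta=\frac{2K+2}{2K+p}$. There is $C=C(m,p,M,K)$ such that for all $d$ and all $\mu,\nu\in\mathcal C$,*
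$$\big|GSW(\mu,\nu)-\widehat{GSW}_K(\mu,\nu)\big|\le C\,d^{-\vartheta\beta_{\mathcal C}} .$$
*In particular, for each $\delta>0$, a fixed $K$ gives error $O(d^{-\beta_{\mathcal C}+\delta})$.*

**Remark 1.** For i.i.d. nonconstant coordinates with moments of all orders, both $p$ and $K$ may be taken arbitrarily large. Any polynomial accuracy is then reached in $O(d)$ operations. For $m=1$ and $p=4$, the theorem replaces the rate $d^{-1/8}$ of [15] for independent coordinates by $d^{-1/2+\delta}$.

*Proof of Theorem 2.* By (2) and the triangle inequality, it suffices to bound
$$e(\mu)=\|Q_{u(X)}-P_{K,\mu}\|_2 .$$
Suppose first that $\eta\le1/2$.

**Bounding the truncation error:** The vector $\zeta=X-\tilde X$ has independent coordinates, and $\zeta_j$ is the centered version of $\xi_j1_{\{|\xi_j|>\eta v\}}$. For $2\le k\le p$,
$$\sum_j\mathbb E|\xi_j|^k1_{\{|\xi_j|>\eta v\}}\le(\eta v)^{k-p}w^p=v^k\eta^{2K+k}.$$
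Hence $\mathbb E|\zeta|^2\le v^2\eta^{2K+2}$, and Rosenthal's inequality gives $\mathbb E|\zeta|^{2m}\le Cv^{2m}\eta^{2K+2}$.

In particular, $\tilde v=\|\tilde X-b\|_2$ lies in $[v/2,v]$. Also $|\tilde X_j-b_j|\le\ell:=2\eta v\le 2\tilde v$, so Lemma 1 below applies to $\tilde X$.

Replacing $\tilde X_j$ by $b_j$ changes $|\tilde X|$ by at most $\ell\le s$ and produces a vector independent of $\zeta_j$. Therefore
$$\mathbb E\big[|\tilde X|^{2m-2}\zeta_j^2\big]\le\mathbb E(|\tilde X|+2s)^{2m-2}\ \mathbb E\zeta_j^2\le Cs^{2m-2}\,\mathbb E\zeta_j^2 .$$
Together with (1), this yields
$$q\,\|u(X)-u(\tilde X)\|_2^2\le C\,\mathbb E\big[|\tilde X|^{2m-2}|\zeta|^2+|\zeta|^{2m}\big]\le Cv^2s^{2m-2}\eta^{2K+2}. \tag{3}$$

**Bounding the expansion error:** Lemma 1 gives $0<\sigma(\tilde X)\le Cq^{-1/2}vs^{m-1}$. It also shows that $U$ satisfies the hypothesis of Theorem 1 with $\varepsilon=C\eta$. Theorem 1, (2) and (3) now give
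$$e(\mu)\le Cq^{-1/2}vs^{m-1}\eta^{K+1}=Cq^{-1/2}vs^{m-1}(w/v)^{\vartheta p/2}. \tag{4}$$

**The class $\mathcal B$:** Here $c\sqrt d\le v\le s\le C\sqrt d$ and $w\le Cd^{1/p}$. Thus (4) is at most $Cd^{-\vartheta(p-2)/4}$. The case $\eta>1/2$ occurs only for bounded $d$, and then $e(\mu)\le2\|u(X)\|_2\le C$.

**The class $\mathcal A$:** Here $s=v\le C\sqrt d$ and $w\le Cd^{1/p}$. If $\eta\le1/2$, then $w\le v$. Since $p/2\ge m$, (4) gives
$$e(\mu)\le C\,(v/\sqrt d)^{(1-\vartheta)m}\,(w/\sqrt d)^{\vartheta m}\le Cd^{-\vartheta\beta_{\mathcal A}} .$$
If $\eta>1/2$, then $v\le Cw$, so $\|X\|_p\le Cw$ by Rosenthal's inequality. Hence
$$e(\mu)\le2\|u(X)\|_2\le C(w/\sqrt d)^m\le Cd^{-\beta_{\mathcal A}}. \qquad ∎$$

**Lemma 1.** *Let $X=b+\xi$, where the $\xi_j$ are independent and centered and $|\xi_j|\le\ell$. Suppose that $v=\|\xi\|_2>0$ and $\ell\le2v$, and put $s=\|X\|_2$. Then, for every fixed $r\ge2$,*
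$$\|X\|_r\le Cs,\qquad c\,vs^{m-1}\le\sqrt q\,\sigma(X)\le Cvs^{m-1}.$$
*Moreover, $U=(u(X)-\mathbb Eu(X))/\sigma(X)$ satisfies $\||U|^2-1\|_r+\|\langle U,U'\rangle\|_r\le C\ell/v$.*

Lemma 1 is proved in Appendix A.2. We next show that neither exponent can be increased.

**Theorem 3.** *Let $\mathcal C\in\{\mathcal A,\mathcal B\}$, $J\in\mathbb N$ and $\delta>0$, and let $d\ge d_0(m,p,J,\delta)$. Consider any deterministic procedure that makes at most $Jd$ marginal queries, possibly adaptively, and returns a function of the answers. For some $\mu,\nu\in\mathcal C$, its output differs from $GSW(\mu,\nu)$ by at least $d^{-\beta_{\mathcal C}-\delta}$.*

*Proof.* We follow the adversary method of information-based complexity [19].

**Two inputs with the same answers:** For $\mathcal A$, let $\lambda_0$ be the point mass at zero and $L_0=d^{1/p}$. For $\mathcal B$, let $\lambda_0$ be uniform on $\{\pm1\}$ and $L_0=\sqrt d$. Put
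$$n=2J+1,\qquad \gamma=\frac{\delta}{np},\qquad L_i=L_0d^{i\gamma},\qquad \pi_d=\frac{L_n^{-p}}{2n}.$$
Note that $\pi_dd\le d^{-\delta}$. For $1\le i\le n$, let $\lambda_i$ be uniform on $\{\pm L_i\}$. For $t\in[0,2]^n$, the probability measure
$$\lambda[t]=\lambda_0+\pi_d\sum_{i=1}^nt_i(\lambda_i-\lambda_0)$$
is centered and has $p$th absolute moment at most $2$. In the case $\mathcal B$ its variance is at least $1$. All products of $d$ such measures therefore belong to $\mathcal C$.

Run the procedure on $(\mu,\mu)$, where $\mu=\lambda[\mathbf 1]^{\otimes d}$. At least $d/2$ marginals of the second input receive at most $2J$ queries. For each such index $j$, there is a nonzero $h^j\in\mathbb R^n$ such that
$$\sum_ih^j_i\int f\,d(\lambda_i-\lambda_0)=0$$
for every $f$ queried on that marginal. Rescale $h^j$ so that its entries lie in $[-1,1]$ and one of them equals $1$. By the pigeonhole principle, there are $k\le n$ and a set $S$ of at least $d/(2n)$ indices with $h^j_k=1$ for all $j\in S$.

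Let $\nu$ be the product measure with marginals $\lambda[\mathbf 1+h^j]$ for $j\in S$ and $\lambda[\mathbf 1]$ otherwise. The procedure receives the same answers on $(\mu,\nu)$ as on $(\mu,\mu)$. On one of these inputs its error is at least $GSW(\mu,\nu)/2$.

**Bounding $GSW(\mu,\nu)$ from below:** Let $\chi(x)=(1-||x|-2|)_+$ and $\omega(t)=\mathbb E\chi(tZ)^2$. The function $\omega$ is continuous and satisfies
$$0\le\omega(t)\le e^{-1/(2t^2)},\qquad \omega(1)>0,\qquad \lim_{t\to\infty}\omega(t)=0 .$$
Put $R=q^{-1/2}L_k^m$. Since $\chi$ is 1-Lipschitz and $Q_U$ has the law of $|U|Z$, (2) gives
$$GSW(\mu,\nu)\ge R\,\Big|\sqrt{\mathbb E\,\omega(|u(Y)|/R)}-\sqrt{\mathbb E\,\omega(|u(X)|/R)}\Big| . \tag{5}$$

Call a coordinate *large* if its modulus is one of $L_1,\dots,L_n$. The remaining coordinates form a vector of norm at most $L_0$. We split each expectation in (5) into three parts.

- If no coordinate is large, then $|u|/R\le d^{-\gamma}$. This part is at most $\exp(-d^{2\gamma}/2)=o(\pi_dd)$.
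- Two or more coordinates are large with probability at most $(2n\pi_dd)^2=o(\pi_dd)$.
- Exactly one coordinate is large with probability $O(\pi_dd)$. If its modulus is $L_i$, then $L_i^m\le\sqrt q\,|u|\le(L_i^2+L_0^2)^{m/2}$. So $|u|/R$ tends uniformly to $0$, $1$ or $\infty$ according as $i<k$, $i=k$ or $i>k$.

In the last part, the case $i=k$ has probability $(1+o(1))\pi_dd$ under $\mu$ and $(1+o(1))\pi_d(d+|S|)$ under $\nu$. Consequently,
$$\mathbb E\,\omega(|u(X)|/R)=\pi_dd\,(\omega(1)+o(1)),\qquad \mathbb E\,\omega(|u(Y)|/R)=\pi_d(d+|S|)(\omega(1)+o(1)).$$
By (5),
$$GSW(\mu,\nu)\ge cR\sqrt{\pi_dd}\ge c\,d^{(1-m)/2}L_0^{m-p/2}d^{-\delta/2}=c\,d^{-\beta_{\mathcal C}-\delta/2}.$$
This exceeds $2d^{-\beta_{\mathcal C}-\delta}$ for large $d$. ∎

## 4 Neural Network Type Function

Let $n\ge1$, and let $\Theta^{(1)},\dots,\Theta^{(n)}$ be independent $d\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries, independent of the data. As in [14, Proposition 4], we take
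$$\mathsf{neural}\text{-}GSW(\mu,\nu)=SW_2(\mu^*,\nu^*),$$
where $\mu^*$ and $\nu^*$ are the unconditional laws of $\Theta^{(1)}\cdots\Theta^{(n)}X$ and $\Theta^{(1)}\cdots\Theta^{(n)}Y$. Rotation invariance reduces this distance to a single one-dimensional problem.

**Proposition 2.** *Let $S_n=Z\prod_{i=2}^nR_i$, where each $R_i\ge0$ satisfies $dR_i^2\sim\chi^2_d$, and all factors are independent of each other and of the data. For all $\mu,\nu$ with finite second moments,*
$$\mathsf{neural}\text{-}GSW(\mu,\nu)=d^{-1/2}\,W_2\big(\mathrm{Law}(|X|S_n),\mathrm{Law}(|Y|S_n)\big).$$

*Proof.* For fixed $x$, the vector $\Theta^{(i)}x$ has law $\mathcal N(0,|x|^2I_d/d)$. By successive conditioning, for each fixed $\theta$ the variable $\langle\theta,\Theta^{(1)}\cdots\Theta^{(n)}X\rangle$ has the law of $d^{-1/2}|\theta||X|S_n$. The same holds for $Y$. Now use the homogeneity of $W_2$ and $\mathbb E|\theta|^2=1$ for $\theta\sim\mathcal N(0,I_d/d)$. ∎

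This gives bounds free of the depth for the approximation used in [14, Theorem 5].

**Theorem 4.** *Let $p=4$. The error*
$$\Big|\mathsf{neural}\text{-}GSW(\mu,\nu)-d^{-1/2}\big|\|X\|_2-\|Y\|_2\big|\Big|$$
*is at most $Cd^{-1/4}$ for $\mu,\nu\in\mathcal A$ and at most $Cd^{-1/2}$ for $\mu,\nu\in\mathcal B$. The constant $C$ depends only on $M$.*

*Proof.* Put $s=\|X\|_2$. Since $\mathbb ES_n^2=1$, replacing $|X|$ by $s$ in Proposition 2 changes the right side by at most $d^{-1/2}\||X|-s\|_2$. We have $\operatorname{Var}|X|^2\le Md$ and
$$(|X|-s)^2\le\min\big\{\big||X|^2-s^2\big|,\ (|X|^2-s^2)^2/s^2\big\}.$$
Thus $\mathbb E(|X|-s)^2$ is at most $\sqrt{Md}$ on $\mathcal A$ and at most $M^2$ on $\mathcal B$. The same argument applies to $Y$. ∎

**Remark 2.** One may instead regard the matrices as part of the slice and average over them outside $W_2^2$. The effective direction $(\Theta^{(1)}\cdots\Theta^{(n)})^\top\theta$ is rotation invariant with mean squared norm one. The distance then equals $SW_2(\mu,\nu)$, and Theorems 2 and 3 apply with $m=1$ at every depth.

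## 5 Comparison with the Gaussian Approximation

In [14], the error is controlled by $(\Xi_q(\mu_q)+\Xi_q(\nu_q))^{1/2}$. Here $\Xi_q(\nu_q)$ is a sum of three nonnegative terms, the first of which is $\mathbb E\big||u(Y)|^2-\mathbb E|u(Y)|^2\big|$. The proof of [14, Theorem 3] bounds this term by $O(d^{-1/2})$, but then concludes that $\Xi_q=O(d^{-m/4})$. For $m\ge3$, that argument gives only the error bound $O(d^{-1/4})$. The next proposition finds the true order.

**Proposition 3.** *Let $p=4m$, and let $d$ be sufficiently large.*

*(i) If $m\ge3$ and $\mu,\nu\in\mathcal A\cap\mathcal B$, then $|GSW(\mu,\nu)-\widehat{GSW}_0(\mu,\nu)|\le C/d$.*

*(ii) If $\mu$ is uniform on $\{\pm1\}^d$ and $\nu=\mathcal N(0,I_d)$, then $\Xi_q(\nu_q)\ge cd^{-1/2}$ and $GSW(\mu,\nu)-\widehat{GSW}_0(\mu,\nu)\ge c/d$.*

*(iii) For even $d$, there are $\mu,\nu\in\mathcal A\cap\mathcal B$ such that $\mathbb Eu(X)=\mathbb Eu(Y)=0$, the norms $|u(X)|$ and $|u(Y)|$ equal the same constant, and $GSW(\mu,\nu)\ge cd^{-m/2}$.*

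By (ii), the bound on $\Xi_q$ stated in [14] fails for $m\ge3$. For $m\ge9$, even the actual error of $\widehat{GSW}_0$ is not $O(d^{-m/8})$.

By (iii), an approximation that sees each measure only through $\mathbb Eu(X)$ and the law of $|u(X)-\mathbb Eu(X)|$ has worst-case error at least $cd^{-m/2}$. This includes the use of the direction-averaged law of the centered projections. Theorem 2 passes this barrier on $\mathcal B$ for every $m\ge3$.

*Proof of Proposition 3.* Part (i) is proved in Appendix A.4.

**Part (ii).** Both feature vectors are centered, since $m$ is odd, and $|u(X)|=1$. All but a fraction $O(1/d)$ of the monomials are squarefree, so $\tau=\|u(Y)\|_2$ satisfies $0\le\tau-1\le C/d$.

Let $W=|u(Y)|^2/\tau^2$. The radius and direction of $Y$ are independent, so the conditional expectation of $W$ given $|Y|$ is $W_0=|Y|^{2m}/\mathbb E|Y|^{2m}$. By the central limit theorem and the delta method, $\sqrt d\,(W_0-1)$ converges in law to $\mathcal N(0,2m^2)$. Hence
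$$\mathbb E|W-1|\ge\mathbb E|W_0-1|\ge cd^{-1/2},$$
which proves the first claim.

The variables $Q_1=Q_{u(X)}$ and $Q_2=Q_{u(Y)}/\tau$ have the laws of $Z$ and $\sqrt WZ$. Their sixth moments are bounded, by (1). The Cauchy–Schwarz inequality gives
$$c/d\le3\operatorname{Var}W=\mathbb EQ_2^4-\mathbb EQ_1^4\le C\|Q_1-Q_2\|_2 .$$
Since $\|Q_1\|_2=\|Q_2\|_2=1$, we have $GSW^2=(\tau-1)^2+\tau\|Q_1-Q_2\|_2^2$. As $\widehat{GSW}_0=\tau-1\le C/d$, the second claim follows.

**Part (iii).** Let $X$ have independent random signs in its first $d/2$ coordinates and zeros elsewhere. Define $Y$ in the same way with the last $d/2$ coordinates. Then the feature vectors are centered, and $|u(X)|^2=|u(Y)|^2$ is a constant of size at least $2^{-m}$.

Put $S_X=\mathbb E[\langle G,u(X)\rangle^2\mid G]^{1/2}$, and define $S_Y$ likewise. These variables are identically distributed and depend on disjoint coordinates of $G$. Also $S_X$ is $|G|$ times a function of $G/|G|$. Conditioning on $G/|G|$ in the last inequality but one, we obtain
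$$GSW^2(\mu,\nu)\ge\mathbb E(S_X-S_Y)^2=2\operatorname{Var}S_X\ge\frac{2\operatorname{Var}|G|}{q}\,\mathbb ES_X^2\ge\frac cq . \qquad ∎$$

## 6 Conclusion

Expanding the projected quantile functions and integrating the expansion exactly gives a linear-time approximation of the polynomial GSW distance between product measures. Its error exponent is optimal for deterministic procedures with $O(d)$ marginal queries. The constants grow quickly with $K$, and we have not studied numerical performance or the error of estimating the moments from samples. We leave open the exact rate within the factors $d^{\pm\delta}$, as well as the case of circular defining functions.

## Appendix A Missing Proofs

### A.1 Proof of Theorem 1

We first prove a crude estimate at the higher order $N=8(K+1)$ and then discard the extra terms. Note that $r=4N+4$. As in [2, 17], we compute second moments in $G$ with two independent copies of $U$. Write
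$$\Delta=|U|^2-1,\qquad \Delta'=|U'|^2-1,\qquad \rho=\langle U,U'\rangle,\qquad D=\tfrac12|\Delta|+\tfrac12|\Delta'|+|\rho| .$$
By assumption, $\|D\|_r\le\varepsilon$.

**Bounding the coefficients:** Integration in $G$ gives
$$\mathbb E_G\,e^{s\langle G,U\rangle-s^2/2}\,e^{t\langle G,U'\rangle-t^2/2}=\exp\big(s^2\Delta/2+t^2\Delta'/2+st\rho\big).$$
Compare the coefficients of $s^kt^k$, and then average over $U,U'$. For $k\le2N+1$, the multinomial theorem yields
$$\mathbb Ea_k^2=\sum_{0\le j\le k/2}\frac{\mathbb E[(\Delta\Delta'/4)^j\rho^{k-2j}]}{j!^2\,(k-2j)!}\le\frac{\mathbb ED^k}{k!}\le\varepsilon^k. \tag{6}$$
Each $a_k$ is a polynomial in $G$ of degree at most $k$. By hypercontractivity,
$$\|a_k\|_l\le C_{k,l}\,\varepsilon^{k/2}\qquad\text{for every fixed } l. \tag{7}$$
In particular $\|T_{K,U}\|_2\le C$, while $\|Q_U\|_2=1$. We may therefore assume that $\varepsilon$ is smaller than a constant depending on $K$.

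**Low frequencies:** Let $F$ and $f$ be the distribution function and characteristic function of $\langle G,U\rangle$ given $G$. Let $\Psi=\Phi-\varphi A_N$. We have $a_0=1$, $a_1=0$ and $(\varphi H_{k-1})'=-\varphi H_k$. So the Fourier–Stieltjes transform of $\Psi$ is
$$\psi(t)=e^{-t^2/2}\sum_{k<n}a_k(it)^k,\qquad n=2N+2 .$$
The sum is the Taylor polynomial at zero of $h(t)=e^{t^2/2}f(t)$. For real $s,t$, we have $\mathbb E[h(s)\overline{h(t)}]=\mathbb Ee^{\Omega(s,t)}$, where
$$\Omega(s,t)=-\tfrac12s^2\Delta-\tfrac12t^2\Delta'+st\rho=\tfrac12\big(s^2+t^2-|sU-tU'|^2\big).$$

At $s=t$ we have $\Omega\le t^2$, and the first derivatives of $\Omega$ are bounded in modulus by $2D|t|$. Its second derivatives are bounded by $2D$, and its higher derivatives vanish. Differentiate $n$ times in each variable, which the moment assumption permits. Since $2n=r$, for $\varepsilon t^2\le1$ we get
$$\mathbb E|h^{(n)}(t)|^2\le Ce^{t^2}\sum_{j=0}^n\mathbb E\big[D^j(D|t|)^{2n-2j}\big]\le Ce^{t^2}\varepsilon^n .$$
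Taylor's formula with integral remainder and Minkowski's inequality then give
$$\|f(t)-\psi(t)\|_2\le C|t|^n\varepsilon^{N+1}\qquad(\varepsilon t^2\le1). \tag{8}$$

**High frequencies:** Since $|U-U'|^2\ge2-2D$,
$$\mathbb E|f(t)|^2=\mathbb Ee^{-t^2|U-U'|^2/2}\le e^{-t^2/2}+\mathbb P(D>1/2)\le e^{-t^2/2}+(2\varepsilon)^r. \tag{9}$$
By (6), we also have $\mathbb E|\psi(t)|\le Ce^{-t^2/4}$ and $\mathbb E\sup|\Psi'|\le C$.

Apply Esseen's inequality with $L=\varepsilon^{-N-1}$. Use (8) for $|t|\le t_0:=2\sqrt{\log L}$, and use (9) for $|t|>t_0$. For $\kappa=\sup|F-\Psi|$, this gives
$$\mathbb E\kappa\le C\big(t_0^n\varepsilon^{N+1}+\varepsilon^{N+1}+\varepsilon^{r/2}\log L\big)\le C\varepsilon^{N+1/2}. \tag{10}$$

**Passing to quantiles:** Put
$$B=\sqrt{N\log(1/\varepsilon)},\qquad \Gamma=\max\{|A_N(x)|:x\in\mathbb C,\ |x|\le B+1\}.$$
Then, using (7) for the last bound,
$$\mathbb P(|Z|>B)\le\varepsilon^{N/2},\qquad \varphi(B+1)\ge c\,\varepsilon^{(N+1)/2},\qquad \|\Gamma\|_{N+1}\le CB^{2N}\varepsilon .$$
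Let $R=|Q_U-T_{N,U}|$. Apply Lemma 2 below conditionally on $G$. Together with (10), it gives
$$\mathbb E\min(1,R)\le\mathbb P(|Z|>B)+\frac{8\,\mathbb E\kappa}{\varphi(B+1)}+\mathbb E(16B\Gamma)^{N+1}\le C\varepsilon^{N/2}.$$
We also have $\|R\|_4\le C$, by (7) and $\mathbb EQ_U^4=3\mathbb E|U|^4\le3(1+\varepsilon^2)$. Since $R^2\le\min(1,R)^{1/2}(1+R^2)$, the Cauchy–Schwarz inequality yields
$$\mathbb ER^2\le C\varepsilon^{N/4}=C\varepsilon^{2K+2}.$$

**Discarding the extra terms:** The difference $T_{N,U}-T_{K,U}$ is a sum of boundedly many terms $P(Z)\,a_{k_1}\cdots a_{k_l}$, where $P$ is a fixed polynomial and all $k_i\ge2$. In each term, either $l\ge K+1$ or some $k_i\ge2K+2$. In both cases $\sum_ik_i\ge2K+2$. By (7) and Hölder's inequality, $\|T_{N,U}-T_{K,U}\|_2\le C\varepsilon^{K+1}$. ∎

**Lemma 2.** *Let $F$ be a distribution function, $A$ a real polynomial, $B\ge1$ and $N\ge1$. Put*
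$$Q(z)=\inf\{x:F(x)\ge\Phi(z)\},\qquad \kappa=\sup|F-\Phi+\varphi A|,\qquad \Gamma=\max_{x\in\mathbb C,\ |x|\le B+1}|A(x)| .$$
*For every $z\in[-B,B]$,*
$$\min\Big\{1,\ \Big|Q(z)-z-\sum_{n=1}^N\mathcal D_nA(z)\Big|\Big\}\le\frac{8\kappa}{\varphi(B+1)}+(16B\Gamma)^{N+1}.$$

Lemma 2 is proved in Appendix A.3.

### A.2 Proof of Lemma 1

By homogeneity we may assume $s=1$. Then $|b|\le1$, $v\le1$ and $\ell\le2$. For $k\ge1$ we have $\sum_j\mathbb E|\xi_j|^{2k}\le\ell^{2k-2}v^2$. Rosenthal's inequality therefore gives $\|\xi\|_l\le C_lv$ for every $l$, and so $\|X\|_r\le C$.

**Bounding $\sigma(X)$:** Put $g(y)=\sqrt q\,(u(b+y)-\mathbb Eu(X))$. By (1),
$$|g(y)|\le C(v+|y|)(1+|y|)^{m-1}. \tag{11}$$
Hence $\sqrt q\,\sigma(X)\le Cv$.

For the lower bound, let $|x|=a\ge|y|=a_1$ and $\langle x,y\rangle=aa_1t$ with $|t|\le1$. Each monomial occurs at most $m!$ times in $x^{\otimes m}$. Since $m$ is odd, $1-t^m\ge(1-t)/2$. Thus
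$$m!\,q\,|u(x)-u(y)|^2\ge(a^m-a_1^m)^2+2(aa_1)^m(1-t^m)\ge a^{2m-2}(a-a_1)^2+(aa_1)^m(1-t).$$
The right side is at least $c\,a^{2m-2}|x-y|^2$. If $a_1\ge a/2$, this follows from $|x-y|^2=(a-a_1)^2+2aa_1(1-t)$. Otherwise it follows from $a-a_1\ge|x-y|/3$.

Now use $\mathbb E|x-X'|^2\ge v^2$ and Jensen's inequality:
$$2q\,\sigma^2(X)=q\,\mathbb E|u(X)-u(X')|^2\ge c\,\mathbb E\big[|X|^{2m-2}|X-X'|^2\big]\ge cv^2\,\mathbb E|X|^{2m-2}\ge cv^2 .$$

**Bounding the fluctuations:** Let $y=(\xi,\xi')\in\mathbb R^{2d}$. Let $f(y)$ be either $|g(\xi)|^2$ or $\langle g(\xi),g(\xi')\rangle$. Its mean is $q\sigma^2(X)$ in the first case and zero in the second.

The first two derivatives of $x\mapsto x^{\otimes m}$ have operator norm at most $C(1+|x|)^{m-1}$. Together with (11), this shows that at every point of $\mathbb R^{2d}$,
$$|\nabla f(y)|\le C(v+|y|)(1+|y|)^{2m},\qquad |\partial_j^2f(y)|\le C(1+|y|)^{2m}.$$
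Let $y^*$ be an independent copy of $y$, and put $h=y^*-y$. Then $|h_j|\le2\ell\le4$, so $\sum_jh_j^4\le4\ell^2|h|^2$. By Taylor's formula,
$$\Big(\sum_j\big(f(y+h_je_j)-f(y)\big)^2\Big)^{1/2}\le2\ell\,|\nabla f(y)|+C\ell\,|h|(1+|y|)^{2m}.$$
The right side has $L^r$ norm at most $C\ell v$. The moment Efron–Stein inequality gives $\|f-\mathbb Ef\|_r\le C\ell v$. Dividing by $q\sigma^2(X)\ge cv^2$ finishes the proof. ∎

### A.3 Proof of Lemma 2

We may assume that $8\kappa<\varphi(B+1)$ and $16B\Gamma<1$. Let $r_0=1/(4B)$. For complex $w$ with $|w|\le r_0$, define
$$I(w)=\frac{\Phi(z+w)-\Phi(z)}{\varphi(z+w)}=w\int_0^1\exp\big(zw(1-t)+\tfrac12w^2(1-t^2)\big)\,dt .$$
The exponent has modulus at most $9/32$, so $|I(w)-w|\le|w|/2$.

By Rouché's theorem, for complex $\lambda$ with $8B\Gamma|\lambda|<1$, the equation $I(w)=\lambda A(z+w)$ has exactly one root $w(\lambda)$ in $|w|<r_0$. The root is simple, so it is holomorphic in $\lambda$. By uniqueness, it is real for real $\lambda$.

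For small $\lambda$, the number $y=\Phi(z+w(\lambda))$ solves $y=\Phi(z)+\lambda(\varphi A)(\Phi^{-1}(y))$. Lagrange's inversion formula, applied to the function $\Phi^{-1}$, gives
$$w(\lambda)=\sum_{n\ge1}\lambda^n\,\mathcal D_nA(z).$$
Cauchy's estimates give $|\mathcal D_nA(z)|\le r_0(8B\Gamma)^n$. Put $\Psi=\Phi-\varphi A$ and $x=z+w(1)$. Then $|x|\le B+1/4$, $\Psi(x)=\Phi(z)$, and
$$\Big|x-z-\sum_{n=1}^N\mathcal D_nA(z)\Big|\le(8B\Gamma)^{N+1}. \tag{12}$$

For real $|t|\le B+1/2$, Cauchy's estimate gives $|A'(t)|\le2\Gamma$. Therefore
$$\Psi'(t)=\varphi(t)\big(1+tA(t)-A'(t)\big)\ge\varphi(t)(1-4B\Gamma)\ge\varphi(B+1)/2 .$$
It follows that $F(x-h)<\Phi(z)<F(x+h)$ whenever $2\kappa/\varphi(B+1)<h\le1/4$. Hence $|Q(z)-x|\le2\kappa/\varphi(B+1)$, and (12) completes the proof. ∎

### A.4 Proof of Proposition 3(i)

Choose $K$ with $\vartheta(m-1/2)\ge1$, and let $\tilde X$ and $U$ be as in Definition 2. Then $\eta^{K+1}\le C/d$, and $c\le\sigma(\tilde X)\le C$ by Lemma 1.

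By (3), truncation changes $\mathbb Eu(X)$ and $\sigma(X)$ by $O(1/d)$. In view of (4), it remains to show that $\|T_{K,U}-Z\|_2\le C/d$. By hypercontractivity, it suffices to prove $\mathbb Ea_k^2\le Cd^{-2}$ for $2\le k\le2K+1$.

We use two counting estimates from the proof of [14, Theorem 3]. The coordinates of $\tilde X$ are independent and centered, with bounded moments of order $4m$. Only $O(d^{2m-1})$ pairs of monomials share a variable, so $\operatorname{Var}|u(\tilde X)|^2\le C/d$. Also, $\mathbb E\tilde X^{\alpha+\alpha'}$ vanishes unless the monomial involves at most $m$ distinct variables, so
$$\mathbb E\langle u(\tilde X),u(\tilde X')\rangle^2=q^{-2}\sum_{|\alpha|=|\alpha'|=m}\big(\mathbb E\tilde X^{\alpha+\alpha'}\big)^2\le Cd^{-m}.$$
Centering both arguments of this inner product is an orthogonal projection in $L^2$, and so is averaging over one argument. In the notation of Appendix A.1, it follows that $\mathbb E\rho^2\le Cd^{-m}$ and $\mathbb E\Delta^2\le C/d$.

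Set $V=|\rho|+|\Delta\Delta'|$. Then $\mathbb EV^2\le Cd^{-2}$. By Lemma 1, also $\mathbb EV^{2K+2}\le C\eta^{2K+2}\le Cd^{-2}$. Thus $\mathbb EV^l\le Cd^{-2}$ for all $2\le l\le2K+2$.

In the sum in (6), the term with $(k,j)=(2,1)$ vanishes, since $\mathbb E\Delta\Delta'=0$. Every other term has modulus at most $\mathbb EV^{k-j}$, where $2\le k-j\le2K+1$. Hence $\mathbb Ea_k^2\le Cd^{-2}$. ∎
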